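# Global and Local Error-Tolerant Decentralized State Estimation With SETH-Optimal Exponents for Every Fixed Observation Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the time needed to estimate the state of a finite automaton $G$ from the sequences recorded at $m$ observation sites. The sequences may contain deletions, insertions and replacements whose positive integer costs total at most $c_u$. For a fixed system and sequences of length at most $n$, Sun, Hadjicostis and Li give the bound $O(c_un^m)$ under both global and local errors. Fix the observation architecture, i.e., the sets of sites that observe a common event, and let $\alpha$ be the largest number of events no two of which share an observer. We compute the possible states with their least costs in time $\tilde O(\|G\|n^{\alpha})$ under global errors and $\tilde O(\|G\|n^{\alpha}\min\{n,c_u+1\}^{m-\alpha})$ under local errors. Listing all state-cost pairs takes an additional factor $c_u+1$. Under the Strong Exponential Time Hypothesis (SETH), all four bounds have optimal worst-case exponents, for every fixed architecture and all polynomially related parameters. The classification extends to sequences of unequal lengths. The lower bounds for all state-cost pairs treat the error costs as input. When both the system and the costs are fixed, we save a further polynomial factor.

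## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal I$ | $\{1,\dots,m\}$, indices of the observation sites. |
| $I(\sigma)$ | Set of sites that observe $\sigma$. |
| $\mathcal H$, $h$ | Observation architecture and its cardinality. |
| $\alpha$ | Largest size of a matching of $\mathcal H$. |
| $\kappa_i$ | Length of the sequence reported by site $i$. |
| $c_u$ | Upper bound on the total cost of errors. |
| $\mathcal K$ | $\prod_i(\kappa_i+1)$, number of all cuts. |
| $\Pi_k$ | Set of $k$-balanced cuts. |
| $\mathcal E_g$, $\mathcal E_l$ | Full estimates under global and local errors. |
| $\theta(\cdot)$ | Exponent function of a regime. |

## I. Introduction

A distributed plant is often monitored at several sites, each of which sees some of its events and has no access to a global clock. A coordinator that collects their records must consider every order of events that agrees with them. If the records may have been corrupted, it must also consider every admissible repair. This work is repeated whenever the sites report, so its running time limits how long the records can be and how many errors can be tolerated.

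For discrete event systems, estimation from partially ordered observations was introduced in [2] and extended to shared events in [3]. The work in [4] treats a single observer whose sequence is tampered with under a cost constraint. Sun, Hadjicostis and Li [1] combine the two settings. They distinguish *global* errors, which alter the event sequence before it is projected to the sites, from *local* errors, which alter each projection separately. Their Theorems 1–4 give synchronizers that compute the exact estimates. All of their complexity bounds are proportional to $\mathcal K=\prod_i(\kappa_i+1)$, and those for local errors also contain $2^m$. They note that shared events can reduce the work, but do not quantify this or give lower bounds.

Special cases have been studied in other fields. Without errors, the problem amounts to membership in a regular trace language. It is solved in time $O(n^\alpha)$ in [5], and a matching conditional lower bound appears in [6]. Local errors fall outside this theory because the records need not be the projections of any string. When all sites observe the same events, the problem resembles sequence alignment. For two strings at edit distance at most $k$, a band of $O(nk)$ positions suffices [7], and time $O(n+k^2)$ is achievable [8]. For the median of $m$ strings with no distance bound, the exponent $m$ is optimal under SETH [9].

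In this paper, we determine under SETH how the complexity of both problems of [1] depends on the architecture, the individual lengths, the cost bound and the system size. There are three contributions. First, we count the position vectors that can be reached with bounded error. This replaces $\mathcal K$ by a quantity defined through a weighted matching, and a change to the release step removes $2^m$ (Theorems 1 and 3). Second, we prove matching lower bounds under SETH for every fixed architecture and every polynomial relation among the parameters (Theorems 2 and 4). These are worst-case bounds over the systems and error models with that architecture. Third, we show that all state-cost pairs can be listed polynomially faster when the system and the error costs are both fixed (Theorem 5).

Several ingredients come from earlier work. Our release graphs refine the builders of [1], and the global upper bound is essentially their combination with the prefix count of [5]. The count for local errors is new; its proof uses the shifting idea of [11]. The reductions split the variables of a formula as in [12]. They store some variables in an exact sum, following the Subset Sum reduction of [13], which rests on Behrend's convexity argument [14]. The treatment of all parameter relations follows the approach of [15].

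## II. Preliminaries

### A. System Model

The system is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,Q_0)$ with $\Delta$ transitions and size $\|G\|=|Q|+\Delta$. The empty string is $\epsilon$. Site $i\in\mathcal I$ observes a nonempty set $\Sigma_i\subseteq\Sigma$. We write $P_i$ and $P_{\mathcal I}$ for the natural projections onto $\Sigma_i$ and $\Sigma_{\mathcal I}=\bigcup_i\Sigma_i$. The *observer set* of $\sigma$ is $I(\sigma)=\{i\mid\sigma\in\Sigma_i\}$.

Let $F$ be the set of pairs $(q,\sigma)\in Q\times\Sigma_{\mathcal I}$ such that some $\sigma$-transition enters $q$. Put

$$g=\Delta+m(|Q|+|F|),$$

so that $g=O(m\|G\|)$.

### B. Observation Architecture and Cuts

**Definition 1** *(Architecture).* The observation architecture is $\mathcal H=\{I(\sigma)\mid\sigma\in\Sigma_{\mathcal I}\}$, and $h=|\mathcal H|$. A *matching* is a possibly empty family $M\subseteq\mathcal H$ of pairwise disjoint sets. The largest size of a matching is $\alpha$.

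The architecture does not limit the number of events that have a given observer set.

At a synchronization, the coordinator receives $\tau=(\tau^{(1)},\dots,\tau^{(m)})$, where $\tau^{(i)}\in\Sigma_i^*$ has length $\kappa_i$. Put $\kappa=(\kappa_1,\dots,\kappa_m)$ and $\kappa_e=\min_{i\in e}\kappa_i$ for $e\in\mathcal H$.

A *cut* is an integer vector $p$ with $0\le p\le\kappa$. It says that the first $p_i$ symbols of $\tau^{(i)}$ have been processed, or *released*. If $p_i<\kappa_i$, the next symbol is the *head* of site $i$ at $p$. The indicator vector of $J\subseteq\mathcal I$ is $\mathbf 1_J$.

### C. Complexity Conventions

Algorithms run on a random-access machine with logarithmic word size and random access to the input. In counts of *operations*, storing or looking up a cut is one operation. For fixed $m$, search trees implement it in logarithmic time. The notation $\tilde O$ hides polylogarithmic factors.

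SETH [10] states that for every $\zeta>0$ there is a $d$ such that satisfiability of $d$-CNF formulas in $v$ variables cannot be decided in time $O(2^{(1-\zeta)v})$.

**Definition 2** *(Regime).* A regime consists of an architecture $\mathcal H$ and rational numbers $a_1,\dots,a_m,\gamma>0$ and $\lambda\ge0$. Its instances of scale $N$ have architecture $\mathcal H$ and satisfy

$$\kappa_i\le N^{a_i},\qquad c_u=\lfloor N^\gamma\rfloor,\qquad \|G\|\le N^\lambda .$$

For $\lambda=0$, the last condition is replaced by the requirement that $G$ and the sets $\Sigma_i$ be fixed independently of $N$. With $a_e=\min_{i\in e}a_i$, define

$$\theta(x)=\sum_{i\in\mathcal I}\min\{a_i,x\}+\max_M\sum_{e\in M}(a_e-x),$$

where $M$ ranges over the matchings.

If every $a_i$ is $1$ and $0\le x\le1$, then $\theta(x)=\alpha+(m-\alpha)x$.

## III. Error Model and Its Impact on Cuts

We use the error model of [1]. An *error relation matrix* (ERM) over an alphabet $A$ is a matrix $[R]$ indexed by $A\cup\{\epsilon\}$. Its diagonal is zero, and its other entries are positive integers or $\infty$.

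An *alignment* from $\omega$ to $\omega'$ is a sequence of pairs $(\sigma,\sigma')\ne(\epsilon,\epsilon)$ with $[R]_{\sigma,\sigma'}<\infty$, whose first components spell $\omega$ and whose second components spell $\omega'$. Its cost is the sum of these entries. A pair with $\sigma\neq\sigma'$ is an *error*: a deletion if $\sigma'=\epsilon$, an insertion if $\sigma=\epsilon$, and a replacement otherwise.

When there are few errors, sites that share events must nearly agree on how many of them have occurred. For $i\in e\in\mathcal H$, let $n_{i,e}(t)$ be the number of symbols with observer set $e$ among the first $t$ symbols of $\tau^{(i)}$.

**Definition 3** *(Balanced cut).* A cut $p$ is *$k$-balanced* if $|n_{i,e}(p_i)-n_{j,e}(p_j)|\le k$ for all $e\in\mathcal H$ and $i,j\in e$. The set of these cuts is $\Pi_k$.

**Example 1.** Let $\tau=(\sigma a^n,b^n\sigma)$, where $\sigma$ is shared and $a,b$ are private. There are $2(n+1)$ cuts in $\Pi_0$, but all $(n+2)^2$ cuts belong to $\Pi_1$. Thus $\Pi_k$ need not lie in a narrow band around $\Pi_0$. ∎

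We count balanced cuts through their event counts. Call a set $Z$ of vectors indexed by $\mathcal H$ *noncrossing* if there are no $z,z'\in Z$ and intersecting $e,f\in\mathcal H$ with $z_e>z'_e$ and $z_f<z'_f$. The first lemma is an abstract form of the prefix count in [5].

**Lemma 1.** If $Z\subseteq\prod_{e\in\mathcal H}\{0,\dots,L_e\}$ is noncrossing, then $|Z|\le\sum_M\prod_{e\in M}L_e$, where $M$ ranges over the matchings.

For an integer $k\ge1$, put

$$\mathcal W(k)=\prod_{i\in\mathcal I}\min\{\kappa_i+1,k\}\cdot\max_M\prod_{e\in M}\frac{\kappa_e+1}{k}.$$

**Lemma 2.** For every $\tau$ and every integer $k\ge1$,

$$|\Pi_0|\le(h+1)^\alpha\,\mathcal W(1),\qquad |\Pi_k|\le(h+1)^{3m+1}\,\mathcal W(k).$$

All proofs are in the Appendix. In a regime, Lemma 2 gives

$$|\Pi_0|=O(N^{\theta(0)}),\qquad|\Pi_{c_u+1}|=O(N^{\theta(\gamma)}).\tag{1}$$

**Example 2.** The running example of [1] has $\mathcal H=\{\{1,2\},\{1,3\},\{2\},\{3\}\}$, so $\alpha=2$. For sequences of length $n$ and $1\le k\le n$, only $O(n^2k)$ of the $(n+1)^3$ cuts are $k$-balanced. In any fixed architecture where one site observes every observable event, $\alpha=1$ and the count is $O(nk^{m-1})$. ∎

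## IV. State Estimation Under Global Errors

**Problem 1** *([1]).* Given $G$, $\tau$, $c_u$ and an ERM $[R]$ over $\Sigma_{\mathcal I}$, compute the *full estimate* $\mathcal E_g$. It consists of the pairs $(q,c)$ with $c\le c_u$ for which there are $q_0\in Q_0$, $u\in\Sigma^*$ and $\omega'\in\Sigma_{\mathcal I}^*$ such that

- $q\in\delta(q_0,u)$;
- some alignment from $P_{\mathcal I}(u)$ to $\omega'$ has cost $c$;
- $P_i(\omega')=\tau^{(i)}$ for all $i$.

The *least-cost estimate* keeps only the smallest $c$ for each state that occurs.

### A. Upper Bound

An event $\beta\in\Sigma_{\mathcal I}$ is *releasable* at $p$ if it is the head of every site in $I(\beta)$.

**Definition 4** *(Global release graph).* The nodes are the pairs $(p,y)$, where $p$ is a cut and $y\in Q\cup F$. The initial nodes are $(0,q_0)$ for $q_0\in Q_0$. The edges are the following, with those of infinite cost omitted.

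- **G1.** For $q'\in\delta(q,\sigma)$, an edge of cost $0$ leads from $(p,q)$ to $(p,(q',\sigma))$ if $\sigma\in\Sigma_{\mathcal I}$, and to $(p,q')$ otherwise.
- **G2.** For releasable $\beta$, an edge of cost $[R]_{\epsilon,\beta}$ leads from $(p,q)$ to $(p+\mathbf 1_{I(\beta)},q)$.
- **G3.** From $(p,(q,\sigma))$, an edge of cost $[R]_{\sigma,\epsilon}$ leads to $(p,q)$. For releasable $\beta$, an edge of cost $[R]_{\sigma,\beta}$ leads to $(p+\mathbf 1_{I(\beta)},q)$.

**Lemma 3.** For $c\le c_u$, we have $(q,c)\in\mathcal E_g$ if and only if a walk of cost $c$ leads from an initial node to $(\kappa,q)$. Every node reachable from an initial node has its cut in $\Pi_0$.

**Theorem 1.** Under global errors, the full estimate can be computed with $O((c_u+1)\,g\,|\Pi_0|)$ operations and the least-cost estimate with $\tilde O(g\,|\Pi_0|)$ operations. In a regime, the respective times are

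$$\tilde O(N^{\lambda+\theta(0)+\gamma})\quad\text{and}\quad\tilde O(N^{\lambda+\theta(0)}).$$

### B. Lower Bound

**Theorem 2.** Assume SETH, and fix a regime and $\zeta>0$.

1) No algorithm decides in time $O(N^{\lambda+\theta(0)-\zeta})$ whether a given state occurs in $\mathcal E_g$, even if all ERM entries are $0$, $1$ or $\infty$.

2) With the ERM as part of the input, no algorithm decides in time $O(N^{\lambda+\theta(0)+\gamma-\zeta})$ whether a given pair belongs to $\mathcal E_g$.

For $\lambda=0$, each statement holds for a suitable fixed system. In 1), one system and one ERM serve for all $\zeta$. In 2), the system may depend on $\zeta$.

The proof uses the construction of Section V.B for sites with disjoint alphabets.

## V. State Estimation Under Local Errors

**Problem 2** *([1]).* Given $G$, $\tau$, $c_u$ and an ERM $[R_i]$ over each $\Sigma_i$, compute the *full estimate* $\mathcal E_l$. It consists of the pairs $(q,c)$ with $c\le c_u$ for which there are $q_0\in Q_0$ and $u\in\Sigma^*$ such that

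- $q\in\delta(q_0,u)$;
- there are alignments from $P_i(u)$ to $\tau^{(i)}$, one for each $i$, whose costs under $[R_i]$ sum to $c$.

The least-cost estimate is defined as before.

### A. Upper Bound

The builders of [1] choose the actions of all observers of an event at once, which produces the factor $2^m$. We serve the observers one at a time.

**Definition 5** *(Local release graph).* The nodes are the pairs $(p,y)$, where $p$ is a cut and $y$ is either a state in $Q$ or a triple $(q,\sigma,J)$. In a triple, $(q,\sigma)\in F$ and $J$ is a nonempty final segment of $I(\sigma)$ in the natural order. We identify $(q,\sigma,\emptyset)$ with $q$. The initial nodes are $(0,q_0)$ for $q_0\in Q_0$. The edges are the following, with those of infinite cost omitted.

- **L1.** For $q'\in\delta(q,\sigma)$, an edge of cost $0$ leads from $(p,q)$ to $(p,(q',\sigma,I(\sigma)))$.
- **L2.** If site $i$ has head $\beta$, an edge of cost $[R_i]_{\epsilon,\beta}$ leads from $(p,q)$ to $(p+\mathbf 1_{\{i\}},q)$.
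- **L3.** Let $J\ne\emptyset$, $i=\min J$ and $y'=(q,\sigma,J\setminus\{i\})$. From $(p,(q,\sigma,J))$, an edge of cost $[R_i]_{\sigma,\epsilon}$ leads to $(p,y')$. If site $i$ has head $\beta$, an edge of cost $[R_i]_{\sigma,\beta}$ leads to $(p+\mathbf 1_{\{i\}},y')$.

**Lemma 4.** For $c\le c_u$, we have $(q,c)\in\mathcal E_l$ if and only if a walk of cost $c$ leads from an initial node to $(\kappa,q)$. Every node reachable from an initial node at cost at most $c_u$ has its cut in $\Pi_{c_u+1}$.

**Theorem 3.** Under local errors, the full estimate can be computed with $O((c_u+1)\,g\,|\Pi_{c_u+1}|)$ operations and the least-cost estimate with $\tilde O(g\,|\Pi_{c_u+1}|)$ operations. In a regime, the respective times are

$$\tilde O(N^{\lambda+\theta(\gamma)+\gamma})\quad\text{and}\quad\tilde O(N^{\lambda+\theta(\gamma)}).$$

### B. Lower Bound

We make the system behave as an automaton with $m$ one-way tapes. The tapes in a member of a matching advance together at no cost until they reach a chosen block. Within that block, the error budget lets them advance separately. The two kinds of choice account for the two terms of $\theta(\gamma)$.

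Let $\varphi$ be a CNF formula with clauses numbered $1,\dots,r$. Let $M$ be a matching and $\ell\ge0$ an integer. Partition the variables into sets

$$X_0,\qquad X_1,\dots,X_m,\qquad V_e\ (e\in M),\qquad Y_1,\dots,Y_\ell .$$

The sets $Y_j$ have equal size, and their assignments are identified with $0,\dots,B-1$. If $\ell=0$, take $B=1$. Put $D=rB$. For each site $i$, let $e(i)$ be the member of $M$ that contains $i$. If there is none, let $e(i)$ be any member of $\mathcal H$ that contains $i$.

*Events and errors.* Let $\Gamma=\{0,1,\mathsf a,\mathsf b,\diamond,\#,\dashv,\mathsf t_1,\dots,\mathsf t_m\}$ be a set of letters. There is one unobservable event, and there are three kinds of observable events.

- For $s\in\Gamma$ and $e\in\mathcal H$, the event $s_e$ has observer set $e$. Generating it is called *reading $s$ on $e$*.
- For $s\in\Gamma$ and $i\in\mathcal I$, the event $\langle i,s\rangle$ has observer set $e(i)$. Site $i$ may replace it by $s_{e(i)}$ at cost $1$, and each other observer may delete it at cost $1$. Generating it is called *probing $s$ on $i$*.
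- If $\ell>0$, the events $w_1,\dots,w_{\ell+1}$ have observer set $e(1)$. Each observer may delete $w_j$ at cost $D^{j-1}$.

All other errors have infinite cost. The architecture is exactly $\mathcal H$.

*Reported sequences.* The *record* of site $i$ for a partial assignment $\xi$ is $\mathsf t_i\,b_0b_1\cdots b_r\,\#$. Here $b_0=1$, and for $t\ge1$ the bit $b_t$ is $1$ exactly when $\xi$ makes a literal of clause $t$ true.

In the records of site $1$, each $b_t$ is followed by $\ell$ *menus*. Menu $j$ lists one *item* for each $z\in\{0,\dots,B-1\}$ and ends with $\diamond$. The item is

$$1\,\mathsf a^{r(B-z)}\mathsf b^{r(B^2-z^2)}\quad\text{if }t=0,\qquad b_{t,j,z}\,\mathsf a^{z}\mathsf b^{z^2}\quad\text{if }t\ge1,$$

where the bit $b_{t,j,z}$ is $1$ exactly when the assignment $z$ of $Y_j$ makes a literal of clause $t$ true.

For $e\in M$ and an assignment $\xi$ of $V_e$, form a *block* as follows. For every $i\in e$ and every assignment $\psi$ of $X_i$, list the record of site $i$ for $\xi\cup\psi$, and finish the block with $\dashv$. Every site in $e$ has the same *tape*, the concatenation of these blocks over all $\xi$. The tape of a site $i$ not covered by $M$ is a single block, which lists its records for all assignments of $X_i$. All lists are in lexicographic order. The sequence $\tau^{(i)}$ is tape $i$ with each letter $s$ written as $s_{e(i)}$.

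*System.* The automaton $G$ performs five phases and then enters a state $q_f$ that has no outgoing transitions.

1) For each $e\in M$ in turn, it reads on $e$ a word in $((\Gamma\setminus\{\dashv\})^*\dashv)^*$.

2) For each $i$ in turn, it probes on $i$ a word in $(\Gamma\setminus\{\dashv\})^*\mathsf t_i$.

3) It performs a sequence of *rounds* and then probes $\#$ on every site. In a round, it probes one bit on every site. It then probes $\ell$ whole menus on site $1$ and chooses one item in each. In the item chosen from menu $j$, it generates $w_j$ after each $\mathsf a$ and $w_{\ell+1}$ after each $\mathsf b$. It may complete the round only if one of the $m$ bits, or the bit of a chosen item, is $1$.

4) For each $i$ in turn, it probes on $i$ a word in $(\Gamma\setminus\{\dashv\})^*\dashv$.

5) It repeats phase 1).

If $X_0=\emptyset$, this is a finite automaton that depends only on $\mathcal H$, $M$ and $\ell$. If $X_0\ne\emptyset$, the automaton first chooses and stores an assignment $\chi$ of $X_0$ by an unobservable transition. It also counts the rounds $t=0,\dots,r$, and may complete round $t\geq 1$ whenever $\chi$ satisfies clause $t$. Its size is then $O(r2^{|X_0|})$.

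All blocks on tape $i$ have the same length $\Lambda_i$. Put

$$C_0=\sum_i|e(i)|\Lambda_i,\qquad C_1=|e(1)|\Big(rB\sum_{j=1}^{\ell}D^{j-1}+r\ell B^2D^\ell\Big).$$

**Lemma 5.** Let $c_u\ge C_0+C_1$. Then $\varphi$ is satisfiable if and only if $(q_f,C_0+C_1)\in\mathcal E_l$. If $\ell=0$, the state $q_f$ occurs with no other cost.

**Theorem 4.** Assume SETH, and fix a regime and $\zeta>0$.

1) No algorithm decides in time $O(N^{\lambda+\theta(\gamma)-\zeta})$ whether a given state occurs in $\mathcal E_l$, even if all ERM entries are $0$, $1$ or $\infty$.

2) With the ERMs as part of the input, no algorithm decides in time $O(N^{\lambda+\theta(\gamma)+\gamma-\zeta})$ whether a given pair belongs to $\mathcal E_l$.

For $\lambda=0$, each statement holds for a suitable fixed system. In 1), one system and one set of ERMs serve for all $\zeta$. In 2), the system may depend on $\zeta$.

**Example 3.** Let two sites observe the same events and report at most $n$ symbols each, and let $c_u=\lfloor\sqrt n\rfloor$. Whether their unit-cost edit distance is at most $c_u$ can be decided in linear time [8]. For a suitable fixed system and fixed ERMs, however, finding the possible states requires time $n^{3/2-o(1)}$ under SETH. Theorem 3 attains this exponent. ∎

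## VI. Discussion and Comparison of the Bounds

For unrestricted $m$, the S-builder method of [1] has the bounds

$$O(c_u\mathcal K|\Sigma_{\mathcal I}|(|Q|^2+m|Q|))\quad\text{and}\quad O(c_u\mathcal K|\Sigma_{\mathcal I}|(|Q|^2+2^m|Q|))$$

for global and local errors, respectively. If the unobservable events are merged into one, as they are there, then $g=O(|\Sigma_{\mathcal I}|(|Q|^2+m|Q|))$. Since $|\Pi_k|\le\mathcal K$, our operation counts for the full estimates never exceed the first bound, for either type of error.

Table I gives the comparison for a fixed system.

**Table I.** Running times for $\kappa_i\le n$ and $1\le c_u\le n$, without logarithmic factors.

| | Best bound in [1] | Full estimate | Least-cost estimate |
|---|---|---|---|
| Global errors | $c_un^m$ | $c_un^\alpha$ | $n^\alpha$ |
| Local errors | $c_un^m$ | $c_u^{m-\alpha+1}n^\alpha$ | $c_u^{m-\alpha}n^\alpha$ |

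We have $\alpha=m$ exactly when every site has a private event. In that case, with costs as input, the exponent of [1] is optimal under SETH. For every other architecture and $c_u=\lfloor n^\gamma\rfloor$ with rational $0<\gamma<1$, both bounds of [1] improve by a polynomial factor. Under SETH, local errors are then polynomially harder than global errors.

The second parts of Theorems 2 and 4 use error costs that grow with $N$. For a fixed system, they cannot hold with fixed costs.

**Theorem 5.** Fix a regime with $\lambda=0$, a system and its ERMs. There is a $\zeta>0$ such that $\mathcal E_g$ can be computed in time $O(N^{\theta(0)+\gamma-\zeta})$ and $\mathcal E_l$ in time $O(N^{\theta(\gamma)+\gamma-\zeta})$.

The algorithm keeps values only on the boundaries of small cubes of cuts, in the manner of [17], and handles many costs at once by rectangular matrix multiplication [16]. Matrix multiplication is also used to speed up automaton simulation in [18], for a single error-free string and a large automaton.

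**Remark 1.** The lower bounds concern the hardest systems and ERMs with a given architecture. A particular error model, such as unit cost for every edit, may be easier. We do not determine the best $\zeta$ in Theorem 5.

## VII. Conclusion

We have shown that matchings in the observation architecture govern the complexity of error-tolerant decentralized state estimation. For equal sequence lengths, each member of a maximum matching contributes a factor $n$. Local errors add $m-\alpha$ factors of $\min\{n,c_u+1\}$, and listing all costs adds a factor $c_u+1$. For every fixed architecture, with the error costs as input, the resulting exponents are optimal under SETH. The exact exponent of the full estimate for fixed costs remains open.

## Appendix

### Proof of Lemma 1

For intersecting $e,f$, the pairs $(z_e,z_f)$ with $z\in Z$ form a chain. Taking coordinatewise minima of vectors creates no new such pair. We may therefore assume that $Z$ is closed under minima.

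Let $U(e,t)$ be the least vector of $Z$ whose $e$-coordinate is at least $t$, when there is such a vector. For $z\in Z$, the vector $U(e,z_e)$ is at most $z$ and has $e$-coordinate $z_e$. Hence $z$ is the coordinatewise maximum of the vectors $U(e,z_e)$ with $z_e>0$, where the empty maximum is $0$. Choose an inclusion-minimal $M\subseteq\{e\mid z_e>0\}$ with $z=\max_{e\in M}U(e,z_e)$.

Suppose that distinct $e,f\in M$ intersect, and put $u=U(e,z_e)$ and $u'=U(f,z_f)$. If both $u'_e<z_e$ and $u_f<z_f$, then $u$ and $u'$ cross. So, by symmetry, we may assume $u'_e=z_e$. Then $u\le u'$, and $e$ can be removed from $M$, a contradiction.

Thus $M$ is a matching. The vector $z$ is determined by $M$ and the values $z_e\in\{1,\dots,L_e\}$ for $e\in M$. ∎

### Proof of Lemma 2

For $k\ge0$ and $p\in\Pi_k$, put $x_e(p)=\min_{i\in e}n_{i,e}(p_i)$. Then $x_e(p)\le\kappa_e$, and

$$x_e(p)\le n_{i,e}(p_i)\le x_e(p)+k\quad(i\in e),\qquad p_i=\sum_{e\ni i}n_{i,e}(p_i).\tag{2}$$

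Since $n_{i,e}$ is nondecreasing, for $p,p'\in\Pi_k$ we obtain

$$x_e(p)>x_e(p')+k\ \Longrightarrow\ p_i>p'_i\text{ for all }i\in e.\tag{3}$$

Also, there are at most $(h+1)^\alpha$ matchings.

Let $k=0$. By (2), $x(p)$ determines $p$. By (3), applied at a site in $e\cap f$, the vectors $x(p)$ are noncrossing. Lemma 1 gives the first bound.

Let $k\ge1$. For $o\in\{0,\dots,h\}$, call an integer $t\ge0$ *$o$-forbidden* if $\lfloor t/k\rfloor\equiv o\pmod{h+1}$. Each integer is forbidden for exactly one $o$. Since $x(p)$ has $h$ coordinates, every $p\in\Pi_k$ has an $o$ for which none of them is forbidden.

Fix $o$ and consider the cuts with this property. The integers that are not forbidden form intervals of at most $hk$ elements, separated by gaps of $k$ elements. Number these intervals from $0$, and let $z_e(p)$ be the number of the interval that contains $x_e(p)$. At least $z_e(p)$ gaps precede $x_e(p)$, so $z_e(p)\le\lfloor\kappa_e/k\rfloor$.

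Integers in different intervals differ by more than $k$. By (3), the vectors $z(p)$ are therefore noncrossing. By Lemma 1, their number is at most

$$(h+1)^\alpha\max_M\prod_{e\in M}\frac{\kappa_e+1}{k}.$$

Once $z(p)$ is given, (2) confines each $n_{i,e}(p_i)$ to an interval of at most $(h+1)k$ integers. Hence $p_i$ has at most

$$\min\{\kappa_i+1,\,h(h+1)k\}\le(h+1)^2\min\{\kappa_i+1,k\}$$

possible values. Multiplying these bounds, summing over $o$ and using $\alpha\le m$ gives the second bound. ∎

### Proof of Lemma 3

By induction on its length, a string $\omega'$ can be released event by event from cut $0$ to cut $p$ exactly when $P_i(\omega')$ is the prefix of $\tau^{(i)}$ of length $p_i$ for all $i$. In that case, for every $i\in e$, the number $n_{i,e}(p_i)$ counts the events of $\omega'$ with observer set $e$. So $p\in\Pi_0$.

A walk from $(0,q_0)$ to $(\kappa,q)$ splits into steps of three kinds: an unobservable G1 edge, a G2 edge, or an observable G1 edge followed by a G3 edge. Its G1 edges form a run from $q_0$ to $q$ on a string $u$. Its G2 and G3 edges form an alignment, of the same cost as the walk, from $P_{\mathcal I}(u)$ to the released string. That string has projections $\tau^{(i)}$.

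Conversely, take a run and an alignment as in Problem 1. Follow the pairs of the alignment in order, using G2 for insertions and G1 followed by G3 for the other pairs. Take the unobservable transitions where the run requires them. By the first paragraph, all required events are releasable. ∎

### Proof of Lemma 4

In a walk from $(0,q_0)$ to $(\kappa,q)$, the L1 edges form a run on a string $u$. Each event $\sigma$ of $u$ is followed by exactly one L3 edge for each site in $I(\sigma)$. The L2 and L3 edges of site $i$ therefore form an alignment from $P_i(u)$ to $\tau^{(i)}$. The costs of these alignments sum to the cost of the walk.

Conversely, take a run and alignments as in Problem 2. Before each event $\sigma$, use L2 for the insertions that immediately precede this occurrence of $\sigma$ in the alignments of its observers. Then take the L1 edge and the corresponding L3 edges. At the end, use L2 for all remaining insertions. This gives the required walk.

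Finally, consider a walk of cost at most $c_u$ from an initial node to a node with cut $p$. Let $x_e$ count its events with observer set $e$ that have been served without error at all their observers. Any other symbol released at site $i$ comes from an insertion, from an event with an error at some site, or from the single event still being served. Each of these contributes at most one symbol at site $i$, and each error costs at least $1$. Hence $x_e\le n_{i,e}(p_i)\le x_e+c_u+1$ for all $i\in e$, so $p\in\Pi_{c_u+1}$. ∎

### Proof of Theorems 1 and 3

At most $m$ events are releasable at a cut. They can be found with $O(m)$ operations by counting equal heads. In either graph, the nodes at one cut and their outgoing edges thus number $O(g)$ and can be generated on demand with $O(g)$ operations in total.

For the full estimate, run a breadth-first search on pairs consisting of a node and an accumulated cost at most $c_u$. Each edge is examined at most $c_u+1$ times. For the least-cost estimate, run Dijkstra's algorithm on the nodes and discard labels above $c_u$.

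Lemmas 3 and 4 show that the answers are correct, and that only cuts in $\Pi_0$ or $\Pi_{c_u+1}$, respectively, are visited. The bounds in a regime follow from (1) and $g=O(m\|G\|)$. ∎

### Proof of Lemma 5

Probe events and the events $w_j$ do not occur in $\tau$, so each of their observers must apply its only permitted error. No other errors are possible. Hence a string generated by $G$ can be aligned to $\tau$ exactly when, for every $i$, its reads on the member of $M$ containing $i$, if any, and its probes on $i$ together spell tape $i$. The alignments are then unique. A probe on $i$ costs $|e(i)|$ in total, and $w_j$ costs $|e(1)|D^{j-1}$.

Consider such a run ending in $q_f$. Phase 1) moves all sites in $e\in M$ to the start of the same block, which selects one assignment of $V_e$. Phase 2) moves site $i$ into one of its own records in its current block, which selects an assignment of $X_i$. Phase 3) must traverse these records, and so has exactly the rounds $t=0,\dots,r$. Phase 4) ends the current block, after which the sites in $e$ are again at a common position. Phase 5) consumes the rest. All combinations of selections are available, subject only to the completion of the rounds.

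Exactly one block is probed on each tape, so the probes cost $C_0$. Let $z_t\in\{0,\dots,B-1\}^\ell$ list the items chosen in round $t$. Round $0$ can always be completed. Round $t\ge1$ can be completed exactly when clause $t$ is satisfied by $z_t$ together with the selected assignments of $X_0,\dots,X_m$ and the sets $V_e$. This proves the lemma for $\ell=0$.

For $\ell>0$, put

$$d_j=\sum_{t=1}^r(z_{t,j}-z_{0,j})\quad(j\le\ell),\qquad d_{\ell+1}=\sum_{t=1}^r\big(\|z_t\|_2^2-\|z_0\|_2^2\big).$$

The run generates $w_j$ exactly $rB+d_j$ times for $j\le\ell$, and $w_{\ell+1}$ exactly $r\ell B^2+d_{\ell+1}$ times. Its total cost is

$$C_0+C_1+|e(1)|\sum_{j=1}^{\ell+1}d_jD^{j-1}.$$

If all $z_t$ are equal, the last sum is zero. Conversely, suppose that it is zero. Since $|d_j|<D$ for $j\le\ell$, successive reduction modulo $D$ gives $d_1=\dots=d_\ell=0$, and then $d_{\ell+1}=0$. Therefore

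$$\sum_{t=1}^r\|z_t-z_0\|_2^2=d_{\ell+1}-2\sum_{j=1}^{\ell}d_jz_{0,j}=0.$$

So the cost is $C_0+C_1$ exactly when all rounds use the same assignments of $Y_1,\dots,Y_\ell$. Such a run exists exactly when $\varphi$ is satisfiable. ∎

### Proof of Theorem 4

Put $E=\lambda+\theta(\gamma)$ for part 1), and $E=\lambda+\theta(\gamma)+\gamma$ for part 2). Since $\theta(\gamma)>0$, we may assume $\zeta<\theta(\gamma)$. Let $M$ attain the maximum in $\theta(\gamma)$; then $a_e\ge\gamma$ for all $e\in M$.

Put $\gamma_i=\min\{a_i,\gamma\}$ and fix a rational $\eta$ with $0<\eta<\zeta/(E+\gamma)$. For part 1), take $\ell=0$. For part 2), fix $\ell$ with $3\gamma/\ell<\eta\min_i\gamma_i$, so that also $2/\ell<\eta$.

Let $\varphi$ be a $d$-CNF formula in $v$ variables without repeated clauses. Use the sizes

$$|X_0|=\lfloor\lambda L\rfloor,\quad|X_i|=\lfloor\gamma_iL\rfloor,\quad|V_e|=\lfloor(a_e-\gamma)L\rfloor,\quad|Y_j|=\lfloor\gamma L/\ell\rfloor,$$

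where $L=(1-\eta)\log_2N$. They sum to $EL-O(1)$. Choose a power of two $N=\Theta(2^{v/((1-\eta)E)})$ for which the sum is at least $v$, and add dummy variables as needed. For fixed $d$, we have $r=N^{o(1)}$.

We check that the instance has scale $N$ for large $v$. A record has length $N^{o(1)}$ in part 1), and $O(r\ell B^3)\le N^{3\gamma/\ell+o(1)}$ in part 2). In both cases this is $o(N^{\eta\gamma_i})$ for every $i$. Consequently:

- An uncovered site has a tape of length $o(N^{\gamma_i})$.
- For $e\in M$, a block has length $o(N^\gamma)$, and the tape has at most $N^{a_e-\gamma}$ blocks. Together with the previous item, this gives $\kappa_i\le N^{a_i}$ for all $i$.
- $C_0=o(N^\gamma)$. In part 1), $C_1=0$. In part 2),
 $$C_1=O(r^{\ell+1}B^{\ell+2})\le N^{(1-\eta)(1+2/\ell)\gamma+o(1)}=o(N^\gamma).$$
 So $c_u=\lfloor N^\gamma\rfloor$ satisfies the hypothesis of Lemma 5.
- If $\lambda>0$, then $\|G\|=O(rN^{(1-\eta)\lambda})\le N^\lambda$. If $\lambda=0$, then $G$ depends only on $\mathcal H$, $M$ and $\ell$.

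In part 1), the ERMs are fixed and have entries $0$, $1$ and $\infty$.

Suppose that the problem can be solved in time $O(N^{E-\zeta})$. Construct $G$ and the ERMs in time $N^{\lambda+o(1)}$, and simulate the algorithm without writing down $\tau$. When it requests a symbol, find the relevant block and record by arithmetic and generate that record. This takes time at most $N^{\eta\gamma+o(1)}$.

Since $\lambda<E-\zeta$, Lemma 5 decides $\varphi$ in time

$$N^{E-\zeta+\eta\gamma+o(1)}=2^{(\rho+o(1))v},\qquad\rho=\frac{E-\zeta+\eta\gamma}{(1-\eta)E}<1.$$

The constant $\rho$ does not depend on $d$, which contradicts SETH. ∎

### Proof of Theorem 2

Let $M$ attain $\theta(0)=\sum_{e\in M}a_e$. Consider an auxiliary regime with the same $\gamma$ and $\lambda$, and with one site for each $e\in M$. That site has length exponent $a_e$, and no events are shared. The exponent function of this regime at $\gamma$ is

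$$\sum_{e\in M}\big(\min\{a_e,\gamma\}+\max\{a_e-\gamma,0\}\big)=\theta(0).$$

Take the hard instances of Theorem 4 for the auxiliary regime. Give every event of auxiliary site $e$ the observer set $e$, and let each site in $e$ report the sequence of that auxiliary site. All other sites report $\epsilon$. Add one unused event for each member of $\mathcal H\setminus M$, so that the architecture is $\mathcal H$.

Let the global ERM permit exactly the errors of the auxiliary ERMs, at the same costs. There are no insertions, and replacements preserve observer sets. A global alignment is therefore the same as one choice of action for each observable event, which is the same as a family of auxiliary local alignments. The estimates coincide.

The new instances have scale $N$ in the original regime, and each of their symbols is obtained by one access to the auxiliary instance. Both statements follow from Theorem 4. ∎

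### Proof of Theorem 5

We use the following result of Lotti and Romani [16]. For every $\rho>0$, there is an integer $b\ge1$ such that a $d\times d$ matrix and a $d\times d^b$ matrix can be multiplied with $O(d^{b+1+\rho})$ arithmetic operations over the rationals. The algorithm applies a fixed bilinear scheme recursively. On $0$–$1$ matrices it therefore uses numbers of $O(\log d)$ bits.

Take $\rho=1/(2m+2)$. Write $\theta$ for $\theta(0)$ or $\theta(\gamma)$, according to the type of error. Fix a rational $\mu$ with $0<\mu<\min\{\theta,\gamma/((m+1)b+1)\}$, and put $s=\lfloor N^\mu\rfloor$.

*Cubes.* The least-cost algorithm finds the set $\Pi$ of cuts reachable at cost at most $c_u$ in time $\tilde O(N^\theta)$, and $|\Pi|=O(N^\theta)$. If $\kappa\notin\Pi$, the estimate is empty. Otherwise, restrict the release graph to all nodes whose cuts are in $\Pi$. It has $O(1)$ nodes per cut, bounded degrees and bounded edge costs.

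For an offset $o\in\{0,\dots,s-1\}$, group the cuts into *cubes* by the vector $(\lfloor(p_i+o)/s\rfloor)_i$. Call a node a *port* if its cut is $0$ or $\kappa$, or if $p_i+o\equiv0$ or $-1\pmod s$ for some $i$. An edge increases each coordinate by $0$ or $1$, so edges between different cubes join ports.

Each cut satisfies the congruence condition for at most $2m$ offsets. By trying all offsets, we find one with $O(N^\theta/s)$ ports in time $\tilde O(sN^\theta)$.

*Costs inside a cube.* For ports $y,y'$ of one cube, let $S(y,y')$ be the set of costs of walks from $y$ to $y'$ inside it.

The edges that preserve the cut form the same fixed finite graph at every cut. The costs of walks between two nodes of this graph are the lengths of the words of a regular language. There is thus a constant $\pi\geq1$ such that all these cost sets have the form $H\cup(H'+\pi\mathbb Z_{\ge0})$ with $H,H'$ finite. This form is preserved by unions and by sums of sets. Under a sum, the upper bounds on the finite parts add.

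A walk inside a cube changes its cut at most $ms$ times. So there is a common $T=\Theta(s)$ such that each $S=S(y,y')$ has this form with $H,H'\subseteq[0,T-\pi)$. Therefore

$$S=S_0\cup(S_1+\pi\mathbb Z_{\ge0}),\qquad S_0=S\cap[0,T),\quad S_1=S\cap[T-\pi,T).\tag{4}$$

A search from each port, over nodes of its cube and costs below $T$, computes all $S_0$ and $S_1$. It takes time $\tilde O(s^{m+1})$ per port and $\tilde O(N^\theta s^m)$ in total.

*Propagation.* Process the cubes in lexicographic order. For a port $y$, let $A(y)$ contain the costs at most $c_u$ of walks from initial nodes whose last edge enters the cube at $y$. Include $0$ if $y$ is initial. These sets are obtained from earlier cubes in time $\tilde O(c_u)$ per port. The costs at most $c_u$ of all walks from initial nodes to a port $y'$ of this cube are

$$\bigcup_y\big(A(y)+S(y,y')\big)\cap[0,c_u].$$

By (4), it suffices to evaluate this expression for $S_0$ and for $S_1$, and to close the second result under addition of $\pi$ by a linear scan.

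Let the cube have $\nu\ge1$ ports, and let $S_*$ stand for $S_0$ or $S_1$. Define $0$–$1$ matrices by

$$\mathbf A_{(y,t),j}=1\iff jT+t\in A(y),\qquad\mathbf S_{(y',t'),(y,t)}=1\iff t'-t\in S_*(y,y'),$$

where $0\le t<T$, $0\le t'<2T$ and $0\le j\le c_u/T$. The required costs at $y'$ are exactly the numbers $jT+t'\le c_u$ with $(\mathbf S\mathbf A)_{(y',t'),j}>0$.

Pad the inner dimension with zeros to $d=2\nu T=O(s^{m+1})$. By the choice of $\mu$, the matrix $\mathbf A$ has at least $d^b$ columns for large $N$. Multiplying in batches of $d^b$ columns takes time

$$\tilde O(d^{1+\rho}c_u/T)=\tilde O(\nu c_u\sqrt s).$$

Summing over all cubes gives $\tilde O(N^{\theta+\gamma-\mu/2})$. This also bounds the preprocessing, because $m\mu<\gamma-\mu$. The estimate is read at the ports $(\kappa,q)$, so $\zeta=\mu/3$ suffices. ∎
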